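\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Bounds on the diameters of subset partition graphs\\with disconnected restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The quasi-polynomial diameter bound of Kalai and Kleitman holds for subset partition graphs in which every restriction is connected. Without this hypothesis, the diameter can be exponential. We ask what happens when each restriction has at most $c$ components. For fixed $\varepsilon>0$ and $n^{1+\varepsilon}\le c\le\binom nd$, we prove that the logarithm of the maximum diameter in dimension $d$ on $n$ symbols has order $\sqrt{\log c\cdot\log\binom nd}$. This order is attained by dual graphs of pure simplicial complexes, and also by graphs with strong adjacency and endpoint-count. For fixed $c$ and all $d\ge2$, the diameter is at most $n^{O(\log d)}$. The maximum diameter over all dimensions is quasi-polynomial in $n$ if and only if $c$ is at most polylogarithmic in $n$.
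\end{abstract}

\section{Introduction}

The simplex algorithm walks along the edges of a polyhedron, so the diameter of the polyhedron limits how well any pivot rule can perform. The Hirsch Conjecture predicted a diameter of at most $n-d$ for a $d$-dimensional polytope with $n$ facets, and was refuted by Santos in~\cite{Santos12}. The general upper bounds descend from the quasi-polynomial bound of Kalai and Kleitman (see~\cite{KK}). Todd lowered it to $(n-d)^{\log_2d}$ in~\cite{Todd}, and further refinements are due to Sukegawa (see~\cite{Sukegawa}) and to Liu, Ge, and Ye (see~\cite{LGY}).

The Kalai--Kleitman argument uses little more than the fact that every face has a connected graph. Eisenbrand, H\"ahnle, Razborov, and Rothvo\ss{} isolated this fact in~\cite{EHRR}. In Kim's framework of subset partition graphs (see~\cite{Kim}), faces correspond to restrictions, and their connectedness is called dimension reduction. Gallagher and Kim proved in~\cite{GK} that dimension reduction forces a diameter of at most $(n-d)^{1+\log_2d}$. On the other hand, H\"ahnle showed in~\cite{Hahnle} that the other standard properties of subset partition graphs allow exponential diameter. From the contrast between the lower bounds in these two settings, Gallagher and Kim concluded that dimension reduction is the property which controls the diameter.

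This leads to a quantitative question: \emph{how disconnected must the restrictions be before the diameter becomes large?} Let $\Sigma_c(d,n)$ be the maximum diameter of a $d$-dimensional subset partition graph on $n$ symbols in which every restriction has at most $c$ components. Then $c=1$ is dimension reduction, while $c=\binom nd$ imposes no condition. In this paper, we show that for fixed $\varepsilon>0$,
\begin{equation}\label{eq:main}
\log\Sigma_c(d,n)=\Theta\left(\sqrt{\log c\cdot\log\binom nd}\,\right)
\qquad\text{whenever } n^{1+\varepsilon}\le c\le\binom nd,
\end{equation}
uniformly in $c$ and $d$. (See Theorems~\ref{thm:upper} and~\ref{thm:lower}.) For instance, when $d=\lfloor n/2\rfloor$, allowing $n^2$ components gives a maximum diameter of $2^{\Theta(\sqrt{n\log n})}$, and an exponential diameter requires exponentially many components. We also show that a bound of Kalai--Kleitman type holds for every fixed $c$, and that the maximum diameter on $n$ symbols is quasi-polynomial exactly when $c$ is at most polylogarithmic. (See Theorems~\ref{thm:few} and~\ref{thm:threshold}.)

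\section{Preliminaries and notation}

Let $S$ be a set of $n$ \emph{symbols}, and let $\mathcal A\subseteq\binom Sd$ be a nonempty family of \emph{$d$-sets}. A \emph{$d$-dimensional subset partition graph} on $S$ is a connected graph $G$ whose vertices are the parts of a partition of such a family $\mathcal A$. For $F\subseteq S$, the \emph{restriction} $G_F$ is the subgraph induced by the vertices which have a member containing $F$. We call two $d$-sets \emph{neighbors} if they share exactly $d-1$ symbols. The first property below is the subject of this paper, and the others are taken from~\cite{Kim}.
\begin{itemize}
\item {\bf $c$-fold dimension reduction:} for every $F\subseteq S$, the graph $G_F$ has at most $c$ connected components. (Here $c$ is a positive integer.)
\item {\bf adjacency:} neighbors in $\mathcal A$ belong to equal or adjacent vertices.
\item {\bf strong adjacency:} adjacency holds, and every edge joins two vertices which contain a pair of neighbors.
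\item {\bf endpoint-count:} every $(d-1)$-set lies in at most two members of $\mathcal A$.
\end{itemize}

The \emph{dual graph} of $\mathcal A$ has one vertex for each member of $\mathcal A$ and one edge for each pair of neighbors. When connected, it is a subset partition graph with strong adjacency. View $\mathcal A$ as the set of facets of a pure simplicial complex. For its dual graph, $c$-fold dimension reduction says that every link has at most $c$ strongly connected components. The complexes with $c=1$ are called \emph{normal}.

Earlier work treats the two extreme values of $c$. For $c=1$, Eisenbrand et al.\ constructed examples of diameter $\Omega(n^2/\log n)$ in~\cite{EHRR}, and Bogart and Kim added strong adjacency and endpoint-count in~\cite{BK}. With no condition on restrictions, Santos found dual graphs of exponential diameter in~\cite{Santos13}. Glock, Parczyk, Rathke, and Szab\'o determined the maximum diameter of such graphs for fixed dimension and large $n$ in~\cite{GPRS}. The closest intermediate result that we know is due to Benedetti and Menara (see~\cite{BM}). They require $G_F$ to be connected whenever $|F|\ge q$, and bound the diameter of a connected dual graph by a polynomial of degree $q$ in $n$ when $d$ is fixed. Their parameter limits which restrictions may be disconnected. Ours allows disconnected restrictions at small and large sets $F$ alike, and limits the number of components. We have not found this condition in the literature.

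A \emph{$c$-layer family} of dimension $d\ge0$ is a sequence $\mathcal L_1,\dots,\mathcal L_T$ of pairwise disjoint nonempty subfamilies of $\binom Sd$, called \emph{layers}, such that for every $F\subseteq S$ the set
\[
I(F)=\{t: F\subseteq A\text{ for some }A\in\mathcal L_t\}
\]
is a union of at most $c$ intervals of integers. For $c=1$, these are the connected layer families of~\cite{EHRR}. Deleting layers and renumbering the rest preserves the definition. The \emph{link} of $F$ has the layers $\{A\setminus F: F\subseteq A\in\mathcal L_t\}$ for $t\in I(F)$, and is a $c$-layer family of dimension $d-|F|$ on $S\setminus F$.

We write $\log$ for the logarithm to base $2$ and $\ln$ for the natural logarithm.

\section{Maximal diameter with many components}

Let $\Lambda_c(d,n)$ denote the largest number of layers in a $c$-layer family of dimension $d$ on $n$ symbols, with $\Lambda_c(d,n)=0$ for $n<d$. The first lemma is the layering argument of~\cite{EHRR} and~\cite{Kim}.

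\begin{lemma}\label{lem:layer}
For $n\ge d$, one has $\Lambda_c(d,n)=\Sigma_c(d,n)+1$.
\end{lemma}
\begin{proof}
A $c$-layer family is a subset partition graph with $c$-fold dimension reduction whose underlying graph is a path. Conversely, given such a graph $G$ of diameter $D$, fix one end of a shortest path of length $D$. Group the $d$-sets into $D+1$ layers by the distance of their vertex from this end. Each component of $G_F$ occupies an interval of layers.
\end{proof}

\subsection{The upper bound}

The Kalai--Kleitman recursion finds a symbol which occurs near both ends of the family, and concludes that it occurs everywhere in between. This fails for $c\ge2$, so we average over all symbols instead. The bound that results has the same shape as the subexponential running times of~\cite{Kalai} and~\cite{MSW}.

\begin{lemma}\label{lem:recursion}
For $1\le d\le m\le n$,
\[
\Lambda_c(d,n)\le\frac nm\Big(\Lambda_c(d-1,n-1)+(c+1)\Lambda_c(d,m-1)\Big).
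\]
\end{lemma}
\begin{proof}
Put $\tau=\Lambda_c(d,m-1)$, and consider a family with $T>\tau$ layers. It has $T-\tau$ windows of $\tau+1$ consecutive layers, and each window uses at least $m$ symbols. An interval of $\ell$ layers meets at most $\ell+\tau$ windows. Hence a symbol $x$ is used in at most $|I(\{x\})|+c\tau$ windows. Passing to the link shows that $|I(\{x\})|\le\Lambda_c(d-1,n-1)$. Double counting gives $m(T-\tau)\le n(\Lambda_c(d-1,n-1)+c\tau)$, which implies the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
For $c\ge1$, $n\ge1$, and $0\le d\le n$, one has
\[
\Sigma_c(d,n)<\Lambda_c(d,n)\le 2^{\,8\sqrt{\log(cn)\log\binom nd}}.
\]
\end{theorem}
\begin{proof}
Put $L=\ln(cn)$, $H=\ln\binom nd$, and $g=\exp(8\sqrt{LH})$. We prove $\Lambda_c(d,n)\le g$ by induction on $n$. If $H\le64L$, this follows from $\Lambda_c(d,n)\le e^H$. So we may assume that $H>64L$. Then $0<d<n$, and $\lambda:=4\sqrt{L/H}<1/2$. By concavity, $8\sqrt{LH'}\le8\sqrt{LH}+\lambda(H'-H)$ for all $H'\ge0$. The inductive hypothesis therefore gives
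\begin{equation}\label{eq:tangent}
\Lambda_c(d',n')\le g\cdot\left(\binom{n'}{d'}\Big/\binom nd\right)^{\lambda}\qquad\text{for }0\le d'\le n'<n.
\end{equation}

Let $a=\ln\frac nd$ and $b=\ln\frac n{n-d}$. Since $\binom nd(\frac dn)^d(\frac{n-d}n)^{n-d}\le1$, we have $H\le da+(n-d)b$. Since $b\ge\frac dn$ and $a\ge\frac{n-d}n$, it follows that $H\le2nab$.

Set $\theta=(d/n)^{\lambda/2}$ and $m=\lceil\theta n\rceil$, so that $d<m\le n$. By~\eqref{eq:tangent},
\[
\Lambda_c(d-1,n-1)\le\theta^2g.
\]
The inequality $(n\sqrt\theta-1)(1-\sqrt\theta)\ge0$ gives $m\le\theta n+1\le(n+1)\sqrt\theta$. Thus $\sum_{j=m}^n\frac1j\ge\ln\frac{n+1}m\ge\lambda a/4$. By Bernoulli's inequality,
\[
\binom{m-1}d\Big/\binom nd=\prod_{j=m}^n\Big(1-\frac dj\Big)\le\prod_{j=m}^n\Big(1-\frac dn\Big)^{n/j}\le e^{-\lambda nab/4}\le e^{-\lambda H/8}.
\]
As $\lambda^2H/8=2L$, inequality~\eqref{eq:tangent} yields $\Lambda_c(d,m-1)\le g/(cn)^2$. Now Lemma~\ref{lem:recursion} gives
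\[
\frac{\Lambda_c(d,n)}g\le\frac1\theta\Big(\theta^2+\frac{c+1}{c^2n^2}\Big)\le\theta+\frac2{\theta n^2}.
\]
It remains to check that $\theta(1-\theta)\ge2/n^2$. From $L\ge\ln2$ and $H\le n\ln2$, we get $\lambda\ge4/\sqrt n$. Hence $1-\theta\ge\frac\lambda2(1-\frac dn)\ge2n^{-3/2}$, while $\theta\ge n^{-1/2}$.
\end{proof}

\subsection{The lower bound}

We will divide a timeline into blocks at many scales, and give each block a collection of random subsets of $S$. A set $F$ is present at a given time if every block containing that time has a random set containing $F$. Finer blocks receive many more random sets than coarser ones. As a result, each $F$ has a critical scale: coarser blocks rarely accept $F$, and finer blocks rarely reject it. This is what keeps the number of components small.

Karp, Upfal, and Wigderson used a hierarchy of random constraints with staggered thresholds in their lower bound for matroid oracles (see~\cite{KUW}). The constraint imposed by one block is a random monotone formula of the kind introduced by Talagrand in~\cite{Talagrand}.

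\begin{lemma}\label{lem:random}
There is an absolute constant $q_0\ge6$ with the following property. Let $r\ge1$ be an integer, let $u=\min\{d,n-d\}$, and suppose that $120r\le u\le n/q_0$. Then there is a distribution on the subsets of $S$ such that, for independent samples $Y_1,Y_2,\dots$, each of the events
\[
|Y_1\cap\dots\cap Y_{4r}|<d\qquad\text{and}\qquad|Y_1\cap\dots\cap Y_{5r}|\ge d-1
\]
has probability at most $\binom nd^{-1/20}$.
\end{lemma}
\begin{proof}
Put $q=n/u$. Since $\binom nd\le(eq)^u$, it suffices to bound both probabilities by $(eq)^{-u/20}$ when $q$ is sufficiently large.

Suppose that $u=d$. Include each symbol independently with probability $q^{-2/(9r)}$. The size of the intersection of $4r$ samples is binomial with mean $dq^{1/9}\ge2d$. By the Chernoff bound, the first event has probability at most $\exp(-dq^{1/9}/8)$. Using $d\ge20$, the second event has probability at most
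\[
\binom n{d-1}q^{-10(d-1)/9}\le(eq)^dq^{-19d/18}=(eq^{-1/18})^d.
\]
Both bounds are at most $(eq)^{-d/20}$ for large $q$.

Suppose that $u=n-d$. Let $w=\lfloor u/(4r)\rfloor$, draw $w$ symbols independently and uniformly, and take the complement of the set of symbols drawn. The first event is impossible. The second requires all $5rw$ draws to lie in some set of size $u+1$. Since $5rw-(u+1)\ge u/4-6r\ge u/5$, its probability is at most
\[
\binom n{u+1}\Big(\frac{u+1}n\Big)^{5rw}\le e^{u+1}\Big(\frac{u+1}n\Big)^{u/5}\le e^{2u}\Big(\frac2q\Big)^{u/5}.
\]
This is at most $(eq)^{-u/20}$ for large $q$.
\end{proof}

\begin{lemma}\label{lem:construction}
Let $m\ge12$ and $r\ge1$ be integers such that
\[
120r\le\min\{d,n-d\}\le n/q_0\qquad\text{and}\qquad m^{1600r^2}\le\binom nd.
\]
Then there is a family $\mathcal A\subseteq\binom Sd$ whose dual graph is connected, satisfies $(m+3)n$-fold dimension reduction, and has diameter at least $m^{r+1}$.
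\end{lemma}
\begin{proof}
Put $k=3r$, $T=km^k$, and $\ell_i=km^{k-i}$. Call the integers $0,\dots,T-1$ \emph{times}. For $1\le i\le k$, cut the timeline between $t-1$ and $t$ whenever $t\equiv i\pmod{\ell_i}$. The resulting intervals are the \emph{blocks of level $i$}, and each contains at most $\ell_i$ times. We regard the whole timeline as a \emph{root} of level $0$. Two facts will be used.
\begin{itemize}
\item The root meets at most $m+1$ blocks of level $1$, and a block of level $i$ meets at most $m+1$ blocks of level $i+1$.
\item Consecutive times lie in different blocks at no more than one level. Indeed, a cut of level $i$ has $t\equiv i\pmod k$.
\end{itemize}

Give each block of level $i$ its own $m^{3i}$ samples from the distribution of Lemma~\ref{lem:random}, all drawn independently. A block is \emph{open} for $F\subseteq S$ if one of its samples contains $F$, and is \emph{closed} for $F$ otherwise. Let $O(F)$ be the set of times $t$ such that all $k$ blocks containing $t$ are open for $F$. We show that the following statements hold together with positive probability.
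\begin{enumerate}
\item[(a)] Any $4r$ of the samples have at least $d$ symbols in common.
\item[(b)] Any $5r$ of the samples have at most $d-2$ symbols in common.
\item[(c)] For every $F\subseteq S$, the set $O(F)$ is a union of at most $(m+3)n$ intervals.
\end{enumerate}
The number of samples is at most $\sum_{i=1}^k(m^i+1)m^{3i}\le m^{5k}=m^{15r}$. By Lemma~\ref{lem:random}, the probability that (a) or (b) fails is at most $2m^{75r^2}m^{-80r^2}<1/2$.

\smallskip
\emph{Proof that \textup{(c)} is likely.} Fix $F$. Let $\pi$ be the probability that one sample contains $F$, and put $\mu_i=m^{3i}\pi$. The blocks are open or closed independently. A block of level $i$ is open with probability at most $\mu_i$, and closed with probability at most $e^{-\mu_i}$. Let $j$ be the number of levels $i\in\{1,\dots,k\}$ with $\mu_i\le m^{-2}$. These are the levels $1,\dots,j$.

Declare the root \emph{reached}. For $i=1,\dots,j$ in turn, test one at a time the blocks of level $i$ which meet a reached interval of level $i-1$, and declare the open ones reached. Each test succeeds with conditional probability at most $m^{-2}$. If there are $n$ successes, then the first $n$ of them occur within the first $(m+1)n$ tests. This has probability at most
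\[
\binom{(m+1)n}n m^{-2n}\le\Big(\frac{e(m+1)}{m^2}\Big)^n\le4^{-n}.
\]

Condition on the state of the levels up to $j$, and suppose that there were fewer than $n$ successes. Let $U$ be the union of the reached intervals of level $j$, so that $O(F)\subseteq U$. At most $n(m+1)^i$ blocks of level $j+i$ meet $U$. For $i\ge2$ and $j+i\le k$, we have $\mu_{j+i}>m^{3i-5}\ge m(i-1)$. Thus the expected number of closed blocks of level at least $j+2$ which meet $U$ is at most
\[
n\sum_{i\ge2}(m+1)^ie^{-m(i-1)}\le n\sum_{i\ge1}\big((m+1)^2e^{-m}\big)^i\le\frac n{100}.
\]
By independence, the probability that there are at least $n$ such blocks is at most $(n/100)^n/n!\le4^{-n}$.

Suppose that neither of these two unlikely events occurs. Let $t>0$ be the first element of a maximal interval of $O(F)$. There is a unique level $i$ at which $t-1$ and $t$ lie in different blocks. At this level, $t-1$ ends a closed block $B^-$ and $t$ begins an open block $B$. If $i\le j$, then $B$ is reached, which leaves fewer than $n$ possibilities for $t$. If $i=j+1$, then $B$ meets $U$, which leaves at most $(m+1)n$ possibilities. If $i\ge j+2$, then $t-1\in U$, so the closed block $B^-$ meets $U$. This leaves fewer than $n$ possibilities. Allowing for an interval which begins at $0$, there are at most $(m+3)n$ maximal intervals. Taking the union over all $F$, we see that (c) fails with probability at most $2^n\cdot2\cdot4^{-n}<1/2$.

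\smallskip
\emph{The family.} Fix samples satisfying (a), (b), and (c). Define
\[
\mathcal A_t=\Big\{A\in\binom Sd: t\in O(A)\Big\}\qquad\text{and}\qquad\mathcal A=\bigcup_t\mathcal A_t.
\]
By (a), each $\mathcal A_t$ is nonempty. Let $G$ be the dual graph of $\mathcal A$.

Fix $F$ with $|F|\le d$, and let $J$ be a maximal interval of $O(F)$. A \emph{selection} consists of a time $t\in J$ and a choice, from each of the $k$ blocks containing $t$, of one sample containing $F$. The $d$-sets which contain $F$ and lie in all the selected samples belong to $\mathcal A_t$. They induce a connected subgraph of $G_F$, since they are all the $d$-sets between two given sets. Every member of $\bigcup_{t\in J}\mathcal A_t$ containing $F$ arises from some selection.

Two selections whose samples differ at no more than one level involve at most $k+1\le4r$ samples. By (a), their subgraphs share a vertex. Any two selections are joined by a sequence of such changes, because consecutive times lie in different blocks at no more than one level. So the $d$-sets coming from $J$ lie in one component of $G_F$. Every vertex of $G_F$ comes from some $J$, and therefore $G_F$ has at most $(m+3)n$ components by (c). Since $O(\emptyset)$ is the whole timeline, $G$ is connected.

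Finally, let $A\in\mathcal A_t$ and $A'\in\mathcal A_{t'}$ with $|t-t'|\ge\ell_{r+1}$. Then $t$ and $t'$ lie in different blocks at each of the $2r$ levels $r+1,\dots,k$. Hence at least $5r$ blocks are open for $A\cap A'$, and (b) gives $|A\cap A'|\le d-2$. Thus $A$ and $A'$ are neither equal nor neighbors. It follows that every path from $\mathcal A_0$ to $\mathcal A_{T-1}$ has length at least $(T-1)/(\ell_{r+1}-1)\ge m^{r+1}$.
\end{proof}

To obtain endpoint-count, we double the symbols and insert interpolating sets. This idea comes from a construction of Santos (see~\cite[Theorem~4.4]{Kim}) and from~\cite{Hahnle} and~\cite{BK}. Applying it to $(d-1)$-sets leaves $c$ unchanged.

\begin{lemma}\label{lem:double}
Let $d\ge2$, and suppose that the dual graph of $\mathcal A\subseteq\binom Sd$ is connected, satisfies $c$-fold dimension reduction, and has diameter $D\ge1$. Then there is a $(2d-2)$-dimensional subset partition graph on $2n$ symbols which satisfies $c$-fold dimension reduction, strong adjacency, and endpoint-count, and which is a path of length $\lfloor(D-1)/2\rfloor$.
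\end{lemma}
\begin{proof}
Let $A_0,\dots,A_D$ be a shortest path. Form layers numbered $0,\dots,D$ by distance from $A_0$, and define $I(F)$ for these layers. For a $(d-1)$-set $R$ with $I(R)\ne\emptyset$, put $\rho(R)=\min I(R)$. Any two $d$-sets containing $R$ are neighbors, so $I(R)\subseteq\{\rho(R),\rho(R)+1\}$. The sets $R_j=A_j\cap A_{j+1}$ have $\rho(R_j)=j$. In particular, they are distinct, and $R_{j-1}\cup R_j=A_j$.

Write subsets of $S\times\{1,2\}$ as pairs of subsets of $S$. The new family consists of the sets $(R,R)$ with $\rho(R)<D$, labeled $\rho(R)$, and the sets $(R_{j-1},R_j)$ with $1\le j<D$, labeled $j$. The $i$th vertex of the new path, for $0\le i\le\lfloor(D-1)/2\rfloor$, consists of the sets labeled $2i$ or $2i+1$.

Neighbors in this family must agree in one coordinate. So the pairs of neighbors are exactly the consecutive terms of
\[
(R_0,R_0),\ (R_0,R_1),\ (R_1,R_1),\ \dots,\ (R_{D-1},R_{D-1}),
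\]
whose labels are $0,1,1,2,2,\dots,D-1$. This proves strong adjacency. It also proves endpoint-count, since no three sets are pairwise neighbors.

Given $(F_1,F_2)$, put $F=F_1\cup F_2$, and let $I'$ be the set of labels of the new sets containing $(F_1,F_2)$. Then $I'\subseteq I(F)$. If $|F|\ge d$, a label $j\in I'$ forces $F=A_j$, so $|I'|\le1$. Now let $|F|<d$. If $j\in I(F)$ and $j<D$, choose a $(d-1)$-set $R$ between $F$ and a member of layer $j$. The set $(R,R)$ shows that $j-1$ or $j$ belongs to $I'$. Therefore successive elements of $I'$ within one interval of $I(F)$ differ by at most $2$, and so correspond to equal or adjacent vertices. Each interval of $I(F)$ thus gives at most one component of the restriction.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\gamma>0$ such that, for $15n\le c\le\binom nd$, one has
\[
\Sigma_c(d,n)\ge2^{\,\gamma\sqrt{\log(c/n)\log\binom nd}}.
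\]
This bound is achieved by the dual graph of a pure simplicial complex. It is also achieved by a path satisfying strong adjacency and endpoint-count.
\end{theorem}
\begin{proof}
Put $u=\min\{d,n-d\}$, $v=n-u$, $L=\log(c/n)$, and $H=\log\binom nd$. Then $u\ge2$ and $L\le H\le u\log n$. Let $K$ be a constant which is sufficiently large in terms of $q_0$.

First suppose that $\sqrt{LH}\le K\log n$. Take the sets $\{j+1,\dots,j+u\}$ for $0\le j\le v$ if $d=u$, and their complements otherwise. Their dual graph is a path of length $v\ge\sqrt n$ with strong adjacency and endpoint-count. It has at most $n\le c$ vertices, so it satisfies $c$-fold dimension reduction. This suffices if $\gamma\le1/(2K)$.

So we may assume that $\sqrt{LH}>K\log n$. Then $H>K$ and $u>K$. Put
\[
u'=\Big\lfloor\frac u{2q_0}\Big\rfloor,\qquad v'=\Big\lfloor\frac v2\Big\rfloor-1,\qquad n'=u'+v'.
\]
Let $d'=u'$ if $d=u$, and $d'=v'$ otherwise. We have $u'\ge u/(4q_0)$ and $n'\ge v/2$. Hence $n'/u'\ge q_0v/u\ge\max\{q_0,en/u\}$, and
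\[
\log\binom{n'}{d'}\ge u'\log\frac{n'}{u'}\ge\frac u{4q_0}\log\frac{en}u\ge\frac H{4q_0}.
\]
Define
\[
h=\frac H{6400q_0},\qquad m=\min\big\{\lfloor c/n\rfloor-3,\ \lfloor2^h\rfloor\big\},\qquad r=\Big\lfloor\sqrt{h/\log m}\Big\rfloor.
\]
Then $m\ge12$, $r\ge1$, and $m^{1600r^2}\le\binom{n'}{d'}$. Also $\log m\ge\frac12\min\{L,h\}\ge L/(12800q_0)$, which gives
\[
r\le\sqrt{2H/L}=\frac{\sqrt2\,H}{\sqrt{LH}}\le\frac{\sqrt2\,u}K\le\frac{u'}{120}.
\]
Thus Lemma~\ref{lem:construction} applies in dimension $d'$ on $n'$ symbols, and $(m+3)n'\le c$. It gives a dual graph of diameter at least $m^{r+1}$, from which Lemma~\ref{lem:double} gives a path of length at least $m^r$. Moreover,
\[
\log m^r\ge\tfrac12\sqrt{h\log m}\ge\frac{\sqrt{LH}}{20000q_0}.
\]

Since $2(u'+1)\le u$ and $2(v'+1)\le v$, each of the two graphs has dimension at most $d$, and its number of symbols exceeds its dimension by at most $n-d$. We reach the parameters $(d,n)$ by adding a fixed set of new symbols to every member of the family, and then adding unused symbols to $S$. This preserves the diameter and all the stated properties.
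\end{proof}

If $c\ge n^{1+\varepsilon}$, then $\log(c/n)$ and $\log(cn)$ both have order $\log c$, and $c\ge15n$ once $n$ is large. So Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove~\eqref{eq:main}.

\section{Maximal diameter with few components}

For small $c$, Theorem~\ref{thm:upper} can be far from the truth. We recover a bound of Kalai--Kleitman type by using the fact that a restriction cannot keep splitting without exceeding $c$ components. In the next lemma, fix $c,d\ge1$ and put
\[
s=\min\{c,\lfloor\log(2cd)\rfloor\},\qquad Q=16cd,\qquad f(n)=\max_{0\le d'\le d}\Lambda_c(d',n).
\]
The function $f$ is nondecreasing, and $f(0)=1$.

\begin{lemma}\label{lem:split}
For $n\ge1$ and $n'=\lfloor(1-\frac1{4c})n\rfloor$, one has $f(n)<Q^s(f(n')+1)$.
\end{lemma}
\begin{proof}
Put $\tau=f(n')+1\ge2$. Suppose that a $c$-layer family of dimension at most $d$ on $n$ symbols has $Q^s\tau$ layers. Divide them into $Q^s$ \emph{cells} of $\tau$ consecutive layers.

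Consider a set $F$ and a cell contained in $I(F)$. Say that a symbol $x$ \emph{misses} the cell if $x\in F$ or if $I(F\cup\{x\})$ is disjoint from the cell. The link of $F$ has $\tau$ layers in this cell, so these layers use more than $n'$ symbols. Hence fewer than $n/(4c)$ symbols miss the cell.

Starting from $F=\emptyset$, we add one symbol to $F$ in each of $d$ rounds. We maintain a collection of \emph{runs} of consecutive cells, contained in distinct maximal intervals of $I(F)$. In particular, there are never more than $c$ runs. Each run has a \emph{generation} $g$, and has $Q^{s-g}$ cells when it is created. Initially, all the cells form one run of generation $0$. At the start of a round, all runs will have $g<s$. The two \emph{ends} of a run of generation $g$ are its first and last $Q^{s-g}/(4d)=4cQ^{s-g-1}$ cells. A run will lose at most its two ends in each round. It therefore keeps at least half its original cells throughout, and its ends are disjoint.

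A round proceeds as follows. For each end, fewer than $n/(2c)$ symbols miss at least half of its cells. There are at most $2c$ ends, so some symbol $x$ misses fewer than half the cells of every end. Add $x$ to $F$. The new set $I(F)$ meets more than $2cQ^{s-g-1}$ cells in each end of a run of generation $g$. One of its at most $c$ maximal intervals meets more than $2Q^{s-g-1}$ of these cells, and so contains $Q^{s-g-1}$ consecutive cells of that end. Choose such an interval for each end, and update each run by the following rule.
\begin{itemize}
\item If the same interval was chosen for both ends, it contains all the cells between them. Delete the two ends from the run.
\item Otherwise, \emph{split} the run: replace it by two runs of generation $g+1$, one in each end, contained in the two chosen intervals.
\end{itemize}
Since $I(F)$ has only become smaller, the resulting runs lie in distinct maximal intervals. To finish the round, discard all runs of generation $s$.

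We claim that some run remains after each round. Suppose first that $s=c$. When a run of generation $s$ first appears, there have been at least $s$ splits and no discards, so there are more than $c$ runs. This is impossible, so nothing is ever discarded. Otherwise $2^s>cd$. Give a run of generation $g$ the weight $2^{-g}$. The total weight starts at $1$ and is unchanged by splitting. Discards remove at most $c2^{-s}$ in each round, and hence less than $1$ in all. This proves the claim.

After $d$ rounds, $|F|=d$ and $I(F)$ contains a cell. But a $d$-set occurs in at most one layer, and $\tau\ge2$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:few}
For $c\ge1$ and $n\ge d\ge1$, one has
\[
\Sigma_c(d,n)\le n^{\,4c\,\min\{c,\,\log(2cd)\}\,\log(32cd)}.
\]
In particular, for fixed $c$ and all $d\ge2$, the diameter is at most $n^{O(\log d)}$.
\end{theorem}
\begin{proof}
We may assume that $n\ge2$. By Lemma~\ref{lem:split}, $f(n)\le2Q^sf(n')\le(32cd)^sf(n')$. The number of symbols drops to $0$ after at most $4c\ln n+1\le4c\log n$ applications. Hence $f(n)\le(32cd)^{4cs\log n}=n^{4cs\log(32cd)}$.
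\end{proof}

The last lemma carries the examples of Theorem~\ref{thm:lower} over to values of $n$ much larger than $c$.

\begin{lemma}\label{lem:product}
For $n\ge d\ge1$ and $n'\ge d'\ge1$, one has
\[
\Lambda_c\big((d-1)n'+d',\,nn'\big)\ge\Lambda_c(d,n)\,\Lambda_c(d',n').
\]
\end{lemma}
\begin{proof}
Let $(\mathcal L_i)$ and $(\mathcal L'_j)$ be $c$-layer families of dimensions $d$ and $d'$ on $S$ and $S'$. We form layers on $S\times S'$ indexed by the pairs $(i,j)$, in lexicographic order. The members of layer $(i,j)$ are obtained by choosing $A\in\mathcal L_i$ and $A'\in\mathcal L'_j$, and removing from $A\times S'$ one element of $A\times\{y\}$ for each $y\in S'\setminus A'$. Such a set has size $(d-1)n'+d'$. It determines $A$ and $A'$, so the layers are disjoint.

Let $F\subseteq S\times S'$, and let $P$ be its projection to $S$. If $|P|<d$, then $F$ occurs in layer $(i,j)$ exactly when $P$ occurs in $\mathcal L_i$. If $|P|=d$, then $F$ occurs in layer $(i,j)$ exactly when $P\in\mathcal L_i$ and $\{y:P\times\{y\}\subseteq F\}$ occurs in $\mathcal L'_j$. If $|P|>d$, then $F$ does not occur. In each case, $I(F)$ is a union of at most $c$ intervals.
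\end{proof}

\begin{theorem}\label{thm:threshold}
Let $\Sigma_c(n)=\max_d\Sigma_c(d,n)$. There is an absolute constant $\gamma'>0$ such that, for $n\ge3$ and $2\le c\le n$,
\[
n^{\gamma'\sqrt c/\log c}\le\Sigma_c(n)\le n^{4c\log^2(32cn)}.
\]
For any function $c=c(n)\ge1$, one has $\Sigma_c(n)\le2^{(\log n)^{O(1)}}$ if and only if $c\le(\log n)^{O(1)}$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:few}, for every $c\ge1$. If $c$ is at most a constant, the lower bound follows from $\Sigma_c(1,n)=n-1$. For large $c$, apply Theorem~\ref{thm:lower} with $n_0=\lfloor c/15\rfloor$ symbols, dimension $\lfloor n_0/2\rfloor$, and $15n_0$ components. We obtain a $c$-layer family on $n_0$ symbols with $2^{\Omega(\sqrt c)}$ layers. Use Lemma~\ref{lem:product} to multiply $\lfloor\log n/\log c\rfloor$ copies of it. The result has at most $n$ symbols and $n^{\Omega(\sqrt c/\log c)}$ layers.

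For the last statement, the upper bound gives one direction. The lower bound and monotonicity in $c$ give $\log\Sigma_c(n)=\Omega(\sqrt{\min\{c,n\}})$, which gives the other.
\end{proof}

As a corollary, the Kalai--Kleitman order $n^{O(\log n)}$ holds for every fixed $c$, but fails once $c\ge(\log n)^{2+\varepsilon}$. For $c\le n$, our bounds do not match: up to factors polylogarithmic in $n$, they place $\log\Sigma_c(n)$ between $\sqrt c$ and $\min\{c,\sqrt n\}$. They also give no improvement for $c=1$. Finally, Theorem~\ref{thm:lower} provides dual graphs, and it provides graphs with endpoint-count, but not both at once. We do not know whether the order in~\eqref{eq:main} is attained by dual graphs of pseudomanifolds.

\end{document}
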